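# Clustering an arbitrary union of subspaces with missing data at the oracle sampling rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give conditions for exactly clustering and completing a randomly sampled matrix whose columns are drawn generically from $K$ subspaces. The subspaces are arbitrary: they may be nested, coherent, of different dimensions, or equal on most rows. Let $p_0$ be a sampling rate at which an oracle that knows the subspaces can label and complete every column. We show that the rate $p_0+q$ suffices without the oracle, provided that each subspace of dimension $r_k$ contributes $(\sqrt{r_k}+2\sqrt L)^2/q$ columns, where $L$ is logarithmic in the size of the matrix. This corrects and strengthens a theorem of Ashraphijuo and Wang. For polynomially many columns, matching lower bounds determine the sampling threshold of every arrangement of subspaces up to a constant factor. The threshold is sharp when the clusters are large.

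*Keywords:* Subspace clustering; Low-rank matrix completion; Union of subspaces; Sharp threshold

## 1. Introduction

Many data sets can be arranged as a matrix $\mathbf U\in\mathbb R^{n_1\times n_2}$ whose columns lie in $K$ unknown subspaces. Subspace clustering asks which columns share a subspace. When entries are missing, the labels, the subspaces and the missing values must be found together.

Eriksson, Balzano and Nowak [4] treat incoherent, non-nested subspaces of dimension at most $r$. They use $\mathcal O(r\log^2 n_1)$ entries per column and, at that rate, superpolynomially many columns. Pimentel-Alarcón and Nowak [11] show that $(r+1)(n_1-r+1)$ columns per subspace suffice for independent generic subspaces of dimension $r$. Their analysis is still the information-theoretic benchmark in recent work [9]. Generic unions are also studied through tensor lifting in [10]. Ashraphijuo and Wang [2] consider dependent subspaces of different dimensions and ask for $K(r_{\max}+1)(n_1-r_{\max}+1)$ columns from each; see [3] for tensors.

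Dependence creates two difficulties that a column count does not capture. Two subspaces can look identical on the sampled rows of a column. Also, a false subspace can imitate different true subspaces on different sets of rows. The first difficulty affects even an oracle that knows the subspaces. We prove that, under independent sampling of entries, controlling the first also controls the second, for every $K$ and every arrangement.

Our main result identifies a subspace of the lowest dimension $r_1$ from $\mathcal O((r_1+\log n_1n_2)/q)$ columns, where $q$ is the sampling rate in excess of the oracle's. The factor $K$ and the dependence on $r_{\max}$ disappear. A candidate is required to pass a linear-algebraic test, which can be dropped at the price of at most a logarithmic factor in the number of columns. We then recover all subspaces without knowing their number or dimensions, and prove matching lower bounds.

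We take the order of recovery, from low to high dimension, from [2]. Our test combines the Jacobian criterion of [13] with the validation on held-out columns of [11]. The proofs also use two-round exposure from random graph theory, sample compression [5], and the counting of low-rank matrices through sparse bases [1,6].

## 2. Background

Let $\mathcal S_1,\dots,\mathcal S_K\subset\mathbb R^{n_1}$ be any distinct subspaces, called *sources*, of dimensions $1\le r_1\le\dots\le r_K=r_{\max}<n_1$. Source $k$ supplies a set $\mathcal I_k$ of $c_k\ge1$ columns, and $k(j)$ denotes the source of column $j$. Fix basis matrices $\mathbf V_k$ and write column $j$ as $\mathbf u_j=\mathbf V_{k(j)}\mathbf x_j$. As in [2], the vectors $\mathbf x_j$ are independent and have densities.

Let $\mathbb F$ be the countable field generated by the entries of the $\mathbf V_k$. With probability one, the entries of all the $\mathbf x_j$ are algebraically independent over $\mathbb F$. We fix such a realization throughout.

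Each entry of $\mathbf U$ is sampled independently with probability $p$, and $\omega_j$ is the set of sampled rows of column $j$. We write $\pi_\omega$ for restriction to the rows in $\omega$, and $\mathbb R^B$ for the vectors supported on $B$. Logarithms are natural.

**Definition 2.1.** A subspace $T$ *fits* column $j$ if $\pi_{\omega_j}\mathbf u_j\in\pi_{\omega_j}T$. The set of fitted columns is $F(T)$. A fitted column is *accidental* for $T$ if $\pi_{\omega_j}\mathcal S_{k(j)}\not\subseteq\pi_{\omega_j}T$.

Theorem 3.4 of [2] makes the following claim. Put $M=K(r_{\max}+1)(n_1-r_{\max}+1)$. Suppose that $r_{\max}\le n_1/6$, that all $c_k\ge M$, and that every column has more than

$$\max\{12(\log(n_1(r_{\max}+1)/\epsilon)+1),\ 2r_{\max}\}\tag{1}$$

samples. Then, with probability at least $1-\epsilon$, an $r_1$-dimensional subspace fitting at least $M$ columns is a source and fits only the columns of that source.

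Two corrections are needed. Take $p=1/2$, fixed $K$ and dimensions, large $n_1$, all $c_k=3M$, and a Gaussian $\mathbf V_1$. Let $T$ be the subspace obtained by redrawing the first row of $\mathbf V_1$.

- If $T$ is not a source, it still fits about $3M/2$ columns of $\mathcal I_1$. So the acceptance threshold must grow with the cluster sizes.
- If $\mathcal S_2=T$, then $\mathcal S_1$ fits about half of $\mathcal I_2$. So the sampling rate must depend on the relative position of the sources.

We do not use the theorem of [2]. The next definition measures the relative position.

**Definition 2.2.** A set $\omega$ *resolves* $\mathcal S_k$ if $\pi_\omega$ is injective on $\mathcal S_k$ and $\pi_\omega\mathcal S_k\ne\pi_\omega\mathcal S_{k'}$ for all $k'\ne k$ with $r_{k'}=r_k$. Let $\beta_k(p)$ be the probability that a set $\omega$ sampled at rate $p$ does not resolve $\mathcal S_k$. With $\mathcal K=\{k:r_k=r_1\}$, put

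$$\Lambda(p)=\sum_{k=1}^K c_k\beta_k(p),\qquad 
\Lambda_1(p)=\sum_{k\in\mathcal K}c_k\beta_k(p)+\sum_{k\notin\mathcal K}c_k\Pr(\dim\pi_\omega\mathcal S_k\le r_1).$$

Thus $\Lambda(p)$ is the expected number of columns whose label or completion is ambiguous even when the sources are known. Supersets of resolving sets are resolving, and $\Lambda_1\le\Lambda$.

**Definition 2.3.** A subspace $T$ with $0<\dim T<n_1$ is *stable* if the following hold.

1. $F(T)\ne\emptyset$, and each $j\in F(T)$ has a unique completion $\mathbf y_j\in T$.
2. For every $j_0\in F(T)$, every linear map $A:T\to\mathbb R^{n_1}$ with $\pi_{\omega_j}A\mathbf y_j\in\pi_{\omega_j}T$ for all $j\in F(T)\setminus\{j_0\}$ satisfies $AT\subseteq T$.

In words, the fitted columns determine $T$ to first order, even when one of them is left out. This can be checked from $T$ and the sampled entries by polynomially many rank computations.

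We use the following known results.

**Theorem 2.1** ([8]; [7, Theorems 2.4 and 2.38]). *Sample a subset of a finite set at rate $p$, and let $E,E'$ be events closed under taking subsets. Then $\Pr_p(E\cap E')\ge\Pr_p(E)\Pr_p(E')$. Moreover, $\Pr_{p'}(E)\le\Pr_p(E)^a$ whenever $a\ge1$ and $1-p'\le(1-p)^a$.*

**Theorem 2.2** ([12]). *A list of $m$ real polynomials of degree at most $d$ in $v$ variables has at most $\binom{md+v}{v}\le(md+1)^v$ zero-patterns. A zero-pattern is the set of indices of the polynomials that vanish at a given point.*

Finally, for a binomial variable $X$ of mean $\mu\ge r$, Chernoff's bound gives

$$\Pr(X\le r)\le e^{-\mu}(e\mu/r)^r\le e^{-(\sqrt\mu-\sqrt r)^2}.\tag{2}$$

## 3. Main results

Fix $0<\epsilon\le1/2$ and write

$$r=r_1,\qquad c=\min_{k\in\mathcal K}c_k,\qquad c^*=\max_{k\in\mathcal K}c_k,\qquad L=\log(8n_1n_2/\epsilon).$$

Let $1-p=(1-p_0)(1-q)$ with $q>0$; in particular $q\ge p-p_0$. We generate the samples in two independent rounds, $\omega_j=\alpha_j\cup\gamma_j$, at rates $p_0$ and $q$.

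Call column $j$ *good* if either $k(j)\in\mathcal K$ and $\alpha_j$ resolves $\mathcal S_{k(j)}$, or $k(j)\notin\mathcal K$ and $\dim\pi_{\alpha_j}\mathcal S_{k(j)}>r$. All columns are good with probability at least $1-\Lambda_1(p_0)$. If $\dim T\le r$ and a good column $j\in F(T)$ is not accidental, then comparing dimensions gives

$$k(j)\in\mathcal K,\qquad \dim T=r,\qquad \pi_{\omega_j}T=\pi_{\omega_j}\mathcal S_{k(j)}.\tag{3}$$

For each good column choose, as a function of $\alpha_j$, a set $R_j\subseteq\alpha_j$ of $r$ rows with $\dim\pi_{R_j}\mathcal S_{k(j)}=r$. If also $k(j)\in\mathcal K$, let $P_j\mathbf y$ be the vector of $\mathcal S_{k(j)}$ that agrees with $\mathbf y$ on $R_j$, and define the linear forms $\lambda_{j,i}(\mathbf y)=(\mathbf y-P_j\mathbf y)_i$. They have coefficients in $\mathbb F$, their common kernel is $\mathcal S_{k(j)}$, and

$$\pi_{\omega_j}\mathbf y\in\pi_{\omega_j}\mathcal S_{k(j)}\iff\lambda_{j,i}(\mathbf y)=0\ \text{ for all } i\in\omega_j.\tag{4}$$

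For all other columns put $\lambda_{j,i}=0$.

Five lemmas lead to Theorem 3.6. The first concerns accidental columns. Let $\kappa_j(T)$ be the codimension of $\{\mathbf s\in\mathcal S_{k(j)}:\pi_{\omega_j}\mathbf s\in\pi_{\omega_j}T\}$ in $\mathcal S_{k(j)}$. A fitted column is accidental exactly when $\kappa_j(T)\ge1$.

**Lemma 3.1.** *Let $J_0$ be a set of columns and $\mathbb F_0=\mathbb F(\mathbf x_j:j\in J_0)$. Suppose that $T$ has a basis with entries algebraic over $\mathbb F_0(z_1,\dots,z_D)$, for some reals $z_1,\dots,z_D$. Then*

$$\sum_{j\in F(T)\setminus J_0}\kappa_j(T)\le D.\tag{5}$$

*In particular:*

*(i) sources and stable subspaces have no accidental columns;*

*(ii) an $r$-dimensional $T\subseteq\mathcal S_k+\mathbb R^B$, with $k\in\mathcal K$, has at most $r\min\{|B|,n_1-r\}$ accidental columns.*

**Proof.** Let $J=F(T)\setminus J_0$, and let $\mathbb F_1$ be generated over $\mathbb F_0$ by the entries of the basis. Its transcendence degree over $\mathbb F_0$ is at most $D$. For $j\in J$, the vector $\mathbf x_j$ lies in a subspace of codimension $\kappa_j(T)$ defined over $\mathbb F_1$. Hence the entries of $(\mathbf x_j)_{j\in J}$ have transcendence degree at most $D+\sum_{j\in J}(r_{k(j)}-\kappa_j(T))$ over $\mathbb F_0$. That degree equals $\sum_{j\in J}r_{k(j)}$, which proves (5).

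For (ii), the space $\mathcal S_k+\mathbb R^B$ has a basis over $\mathbb F$ and dimension $d\le r+\min\{|B|,n_1-r\}$. The echelon form of $T$ in this basis has at most $r(d-r)$ free entries. Apply (5) with $J_0=\emptyset$.

For a source, (i) is the case $J_0=\emptyset$, $D=0$. Now let $T$ be stable, $j_0\in F(T)$ and $J_0=F(T)\setminus\{j_0\}$. Choose a basis matrix $\mathbf Y$ of $T$ with an identity submatrix, and write $\mathbf y_j=\mathbf Y\mathbf a_j$. The other entries of $\mathbf Y$ and the $\mathbf a_j$ solve the polynomial system

$$\pi_{\omega_j}\mathbf Y\mathbf a_j=\pi_{\omega_j}\mathbf u_j,\qquad j\in J_0,$$

whose coefficients lie in $\mathbb F_0$. A vector in the kernel of its Jacobian satisfies $\pi_{\omega_j}(\dot{\mathbf Y}\mathbf a_j+\mathbf Y\dot{\mathbf a}_j)=0$. By stability, the columns of $\dot{\mathbf Y}$ lie in $T$. They vanish on the rows of the identity submatrix, so $\dot{\mathbf Y}=0$. Uniqueness of the completions then gives $\dot{\mathbf a}_j=0$.

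The solution is therefore isolated among complex solutions, and hence algebraic over $\mathbb F_0$. Now (5) with $D=0$ gives $\kappa_{j_0}(T)=0$. □

**Lemma 3.2.** *Condition on a first round in which all columns are good, and let $k\in\mathcal K$. Then $F(\mathcal S_k)=\mathcal I_k$, and $\mathcal S_k$ is stable except with probability at most $c_krn_1\Pr(\mathrm{Bin}(c_k,q)\le r)$.*

**Proof.** If $j\in F(\mathcal S_k)$, then Lemma 3.1(i) and (3) give $k(j)\in\mathcal K$ and $\pi_{\alpha_j}\mathcal S_k=\pi_{\alpha_j}\mathcal S_{k(j)}$. Since $j$ is good, $k(j)=k$. Goodness also makes the completions in $\mathcal S_k$ unique.

Fix $j_0\in\mathcal I_k$ and number the other columns of $\mathcal I_k$ as $1,\dots,c_k-1$. For $0\le s\le r$, let $\mathcal A_{s,m}$ be the space of linear maps $A:\mathbb R^r\to\mathbb R^{n_1}/\mathcal S_k$ such that

$$A\mathbf e_{s+1}=\dots=A\mathbf e_r=0,\qquad \lambda_{j,i}(A\mathbf x_j)=0\quad(j\le m,\ i\in\gamma_j).$$

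Write $d_{s,m}=\dim\mathcal A_{s,m}$, so that $d_{s,0}=s(n_1-r)$ and $d_{0,m}=0$. By (4), the second condition of Definition 2.3 holds for $j_0$ if $d_{r,c_k-1}=0$.

For $s\ge1$, evaluation at $\mathbf e_s$ has kernel $\mathcal A_{s-1,m}$ in $\mathcal A_{s,m}$, so its rank is $\rho=d_{s,m}-d_{s-1,m}$. The minors of evaluation at $\mathbf x$ are polynomials in $\mathbf x$ over $\mathbb F(\mathbf x_1,\dots,\mathbf x_m)$. By algebraic independence, evaluation at $\mathbf x_{m+1}$ has rank at least $\rho$.

The forms $\lambda_{m+1,i}$ span the dual of $\mathbb R^{n_1}/\mathcal S_k$. Thus there are $\rho$ rows $i$ for which the functionals $A\mapsto\lambda_{m+1,i}(A\mathbf x_{m+1})$ are linearly independent on $\mathcal A_{s,m}$. Each of these rows lies in $\gamma_{m+1}$ with probability $q$, independently of $\gamma_1,\dots,\gamma_m$. Consequently,

$$\mathbb E\,d_{s,m+1}\le(1-q)\,\mathbb E\,d_{s,m}+q\,\mathbb E\,d_{s-1,m}.$$

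Induction on $m$ yields $\mathbb E\,d_{s,m}\le(n_1-r)\,\mathbb E\max\{s-\mathrm{Bin}(m,q),0\}$. Hence

$$\Pr(d_{r,c_k-1}>0)\le rn_1\Pr(\mathrm{Bin}(c_k-1,q)\le r-1)\le rn_1\Pr(\mathrm{Bin}(c_k,q)\le r).$$

A union bound over $j_0$ completes the proof. □

The next two lemmas control subspaces that imitate sources. Give each column with $k(j)\in\mathcal K$ the weight $a_j=c/c_{k(j)}\le1$, so that each of these sources has total weight $c$. For a subspace $W$ of any dimension, define:

- $g_0(W)$, the total weight of the good columns with $k(j)\in\mathcal K$ and $\pi_{\alpha_j}W=\pi_{\alpha_j}\mathcal S_{k(j)}$;
- $g(W)$, the total weight of those among them with $\pi_{\omega_j}W=\pi_{\omega_j}\mathcal S_{k(j)}$;
- $w(W)$, the least $|B|$ such that $W\subseteq\mathcal S_k+\mathbb R^B$ for some $k\in\mathcal K$.

An $r$-dimensional subspace that is not a source has $w\ge1$.

**Lemma 3.3.** *For every fixed subspace $W$, we have $\mathbb E\,2^{g_0(W)}\le2^ce^{3\Lambda_1(p_0)}$.*

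**Proof.** Sample $\alpha$ at rate $p_0$. For $k\in\mathcal K$, let $E_k$ be the event $\pi_\alpha W=\pi_\alpha\mathcal S_k$, which is closed under taking subsets. Let $\theta_k$ be the probability that $E_k$ holds and $\alpha$ resolves $\mathcal S_k$, and put $\Theta=\sum_k\theta_k$.

If $E_k$ and $E_{k'}$ both hold with $k\ne k'$, then $\alpha$ resolves neither source. Thus the events defining the $\theta_k$ are disjoint, and Theorem 2.1 gives

$$\beta_k(p_0)\ge\Pr\Big(E_k\cap\bigcup_{k'\ne k}E_{k'}\Big)\ge\theta_k(\Theta-\theta_k).\tag{6}$$

By independence of the columns,

$$\mathbb E\,2^{g_0(W)}=\prod_{k\in\mathcal K}\big(1+(2^{c/c_k}-1)\theta_k\big)^{c_k}.$$

The $k$th factor is at most $2^c$. It is also at most $e^{c\theta_k}$, because $2^a-1\le a$ on $[0,1]$.

If $\Theta\le\log2$, the product is at most $e^{c\Theta}\le2^c$. Otherwise, let $k^*$ maximize $\theta_k$. For $k\ne k^*$ we have $\theta_k\le\Theta/2$, so (6) gives $\theta_k\le2\beta_k(p_0)/\Theta\le3\beta_k(p_0)$. Bound the factor of $k^*$ by $2^c$ and every other factor by $e^{3c_k\beta_k(p_0)}$. □

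**Lemma 3.4.** *For an integer $w\ge1$ and a real $m>0$, the probability that some $r$-dimensional $T$ has $w(T)=w$ and $g(T)\ge m$ is at most*

$$|\mathcal K|\,e^{3\Lambda_1(p_0)}\,2^{c-m}\big(4n_1^2n_2\,e^{-qm/2}\big)^w.$$

**Proof.** A *code* consists of $k\in\mathcal K$, a set $B$ of $w$ rows, and a set $C$ of at most $w$ pairs $(j,i)$. There are at most $|\mathcal K|n_1^w(n_1n_2+1)^w\le|\mathcal K|(2n_1^2n_2)^w$ codes. A code defines the random subspace

$$W=(\mathcal S_k+\mathbb R^B)\cap\bigcap_{(j,i)\in C}\ker\lambda_{j,i}.$$

Suppose that $T$ is as in the statement. Choose $k$ and $B$ with $|B|=w$ and $T\subseteq\mathcal S_k+\mathbb R^B$. Intersect this space with the kernels of all forms $\lambda_{j,i}$ that vanish on $T$. The dimension starts at no more than $r+w$ and stays at least $r$, so at most $w$ forms suffice. The result is therefore the subspace $W$ of some code.

We have $T\subseteq W$, so $w(W)\ge w$. For a column counted in $g(T)$, (4) gives

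$$\pi_{\omega_j}W\subseteq\pi_{\omega_j}\mathcal S_{k(j)}=\pi_{\omega_j}T\subseteq\pi_{\omega_j}W.$$

Hence $g(W)\ge m$. It remains to bound, for a fixed code, the probability that $w(W)\ge w$ and $g(W)\ge m$.

Condition on the first round, which determines $W$, and suppose that $w(W)\ge w$. For a column counted in $g_0(W)$, let $B_j$ be the set of $i$ such that $\lambda_{j,i}$ does not vanish on $W$. Then $W\subseteq\mathcal S_{k(j)}+\mathbb R^{B_j}$, so $|B_j|\ge w$.

Let $\xi_j$ indicate that $\gamma_j\cap B_j=\emptyset$. These indicators are independent with means at most $\sigma=e^{-qw}$, and $g(W)\le\sum_ja_j\xi_j$ by (4). Put $z=1+1/\sigma\ge2/\sqrt\sigma$. Since $a_j\le1$, Jensen's inequality gives

$$\mathbb E\,z^{a_j\xi_j}\le(1+\sigma(z-1))^{a_j}=2^{a_j}.$$

By Markov's inequality, the conditional probability that $g(W)\ge m$ is at most

$$2^{g_0(W)}z^{-m}\le2^{g_0(W)-m}e^{-qwm/2}.$$

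Finally, $W$ depends only on the sets $\alpha_j$ of the at most $w$ columns named in $C$. These columns contribute at most $w$ to $g_0(W)$. Conditioning on them and applying Lemma 3.3 to the others gives $\mathbb E\,2^{g_0(W)}\le2^{w+c}e^{3\Lambda_1(p_0)}$. Summing over the codes proves the lemma. □

The last lemma is needed only when the stability test is omitted.

**Lemma 3.5.** *Condition on a first round in which all columns are good. With probability at least $1-2e^{-L}$, every subspace of dimension at most $r$ has at most $9rL/q$ accidental columns.*

**Proof.** Consider sets of columns $\emptyset\ne J_0\subseteq J$ and vectors $(\mathbf y_j)_{j\in J}$ such that $\mathbf y_j$ agrees with $\mathbf u_j$ on $R_j$. Suppose that $(\mathbf y_j)_{j\in J_0}$ is a basis of $T'=\operatorname{span}(\mathbf y_j:j\in J)$ and that $t=|J_0|\le r$. Put

$$B_j=\operatorname{supp}(\mathbf y_j-\mathbf u_j),\quad b_j=1+|B_j|,\quad \nu_j=r-\dim\pi_{R_j}T',\quad D=\sum_{j\in J_0}b_j.$$

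Call this a *configuration of cost $D$* if

$$\sum_{j\in J\setminus J_0}\max\{1,\nu_j\}\le D.\tag{7}$$

Its *pattern* is $(J,(B_j)_{j\in J})$. These notions do not involve the second round.

We first count the patterns of cost $D$. For $j\in J\setminus J_0$, choose a set $Q_j$ of $t$ rows such that $\pi_{Q_j}$ is injective on $T'$ and $|Q_j\cap R_j|=r-\nu_j$. Then $|R_j\setminus Q_j|=\nu_j$ and $|Q_j\setminus R_j|\le\nu_j$.

Use the symbols $(j,i)$, $0\le i\le n_1$, and a blank; there are at most $2n_1n_2$ of them. A list of $D$ symbols records $J_0$ and $(B_j)_{j\in J_0}$. By (7), a list of $2D$ symbols records $J\setminus J_0$ and the symmetric differences $Q_j\triangle R_j$, with $(j,0)$ denoting an empty difference.

Fix both lists. Take as variables the entries of $\mathbf y_j$ on $B_j$ for $j\in J_0$, and on $Q_j\setminus R_j$ for $j\in J\setminus J_0$. There are at most $2D$ variables. Let $\mathbf Y$ have the columns $(\mathbf y_j)_{j\in J_0}$. For $j\in J\setminus J_0$,

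$$\mathbf y_j=\mathbf Y(\pi_{Q_j}\mathbf Y)^{-1}\pi_{Q_j}\mathbf y_j.$$

Hence the entries of $\det(\pi_{Q_j}\mathbf Y)(\mathbf y_j-\mathbf u_j)$ are polynomials of degree at most $t+1\le n_1$ in the variables. Their zero-pattern determines the remaining $B_j$. By Theorem 2.2, the number of patterns of cost $D$ is at most

$$(2n_1n_2)^{3D}(n_1^2n_2+1)^{2D}\le e^{7LD}.$$

A given pattern satisfies $\gamma_j\cap B_j=\emptyset$ for all $j\in J$ with probability at most $\exp(-q\sum_{j\in J}|B_j|)$. So, except with probability $\sum_{D\ge1}e^{-LD}\le2e^{-L}$, every configuration with this disjointness property has $\sum_{j\in J}|B_j|\le8LD/q$. Since $|J|\le2D$ and $L\ge2$, it then satisfies

$$\sum_{j\in J}b_j\le\frac{9L}{q}\sum_{j\in J_0}b_j.\tag{8}$$

Now let $T$ have dimension at most $r$ and $h\ge1$ accidental columns. Choose completions $\mathbf y_j\in T$ of these columns. They are nonzero because $\pi_{R_j}\mathbf u_j\ne0$. Number them so that $b_1\le\dots\le b_h$, and let $\chi_j$ indicate that $\mathbf y_j$ is outside the span of its predecessors.

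Take a prefix $J=\{1,\dots,s\}$ and $J_0=\{j\le s:\chi_j=1\}$. Its span $T'$ lies in $T$, so $\kappa_j(T')\ge1$ for $j\in J$. Also $\kappa_j(T')\ge\nu_j$, because $R_j\subseteq\omega_j$. The basis of $T'$ differs from $(\mathbf u_j)_{j\in J_0}$ in at most $D$ entries, so (5) implies (7). Each $B_j$ avoids $\omega_j$, and therefore (8) holds for every prefix.

Thus all partial sums of $b_j(9L\chi_j/q-1)$ are nonnegative. Summation by parts against the positive nonincreasing sequence $1/b_j$ gives $\sum_{j\le h}(9L\chi_j/q-1)\ge0$. Since $\sum_j\chi_j\le r$, we obtain $h\le9rL/q$. □

The following theorem replaces Theorem 3.4 of [2].

**Theorem 3.6.** *Let $\mathcal S_1,\dots,\mathcal S_K$ be arbitrary distinct subspaces. Suppose that $1-p=(1-p_0)(1-q)$, that $\Lambda_1(p_0)\le\epsilon$, and that*

$$c_k\ge\frac{(\sqrt{r_1}+2\sqrt L)^2}{q}\qquad\text{for all }k\in\mathcal K.\tag{9}$$

*Then, with probability at least $1-2\epsilon$, the following hold simultaneously.*

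*(a) Each $\mathcal S_k$ with $k\in\mathcal K$ is stable and fits exactly the columns of $\mathcal I_k$. No subspace of dimension less than $r_1$ is stable.*

*(b) Every stable $r_1$-dimensional subspace $\bar{\mathcal S}$ that fits at least $c^*$ columns equals a source $\mathcal S_{k_0}$, and $F(\bar{\mathcal S})=\mathcal I_{k_0}$.*

*(c) The word "stable" can be deleted from (b) if $qc\ge18r_1L$, or if $c\ge2r_1(n_1-r_1)$ and $qc\ge3r_1+8L$.*

**Proof.** All columns are good except with probability $\epsilon$. We exclude at most four further events, each of probability at most $|\mathcal K|\epsilon/(6n_2)$.

By (2), (9) and Lemma 3.2, when all columns are good, a given source with $k\in\mathcal K$ is unstable with probability at most $n_2n_1^2e^{-4L}\le\epsilon/(6n_2)$. The first excluded event is that this happens for some $k\in\mathcal K$. A stable subspace has a fitted column, which is not accidental by Lemma 3.1(i). By (3), its dimension is at least $r$. This proves (a).

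Apply Lemma 3.4 with $m=c$ and sum over $w$. Since $qc\ge4L$, the total is at most

$$|\mathcal K|e^{3\epsilon}\sum_{w\ge1}\big(4n_1^2n_2e^{-2L}\big)^w=|\mathcal K|e^{3\epsilon}\sum_{w\ge1}\Big(\frac{\epsilon^2}{16n_2}\Big)^w\le\frac{|\mathcal K|\epsilon}{6n_2}.\tag{10}$$

Outside this second event,

$$g(T)<c\quad\text{for every $r$-dimensional $T$ that is not a source.}\tag{11}$$

Let $\bar{\mathcal S}$ be as in (b). By Lemma 3.1(i) and (3), every fitted column is counted in $g(\bar{\mathcal S})$, with weight at least $c/c^*$. Hence $g(\bar{\mathcal S})\ge c$, and (b) follows from (11) and (a).

Under either hypothesis of (c), we have $qc\ge3r+8L$, and every $r$-dimensional subspace has at most $c/2$ accidental columns. Under the first hypothesis, this follows from Lemma 3.5, outside a third event of probability $2e^{-L}\le\epsilon/(6n_2)$. Under the second, it follows from Lemma 3.1(ii).

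Suppose that an $r$-dimensional $T$ with $w(T)=w\ge1$ fits at least $c^*$ columns, of which $h$ are accidental. Lemma 3.1(ii) also gives $h\le rw$. Therefore

$$g(T)\ge\frac{c}{c^*}(c^*-h)\ge c-h\ge m_w:=\max\{c-rw,\ c/2\}.$$

Apply Lemma 3.4 with $m=m_w$. Since

$$2^{c-m_w}e^{-qwm_w/2}\le\big(2^re^{-qc/4}\big)^w\le e^{-2Lw},$$

the sum over $w$ is again bounded by (10). Excluding this fourth event proves (c). The four events have total probability at most $|\mathcal K|\epsilon/n_2\le\epsilon$. □

**Remark 3.1.** The conclusions hold for all candidates at once, so $\bar{\mathcal S}$ may be computed from the data. The value of $c^*$ need not be known: by (a), a stable $r_1$-dimensional subspace that fits the most columns reaches it. Sources of higher dimension need no minimum size and need not be completable.

**Remark 3.2.** Suppose that $p\ge2p_0$ and $pn_1\ge r_1+L$. Then (9) asks for $\mathcal O(n_1)$ columns, and part (c) asks for $\mathcal O(n_1\min\{r_1,L\})$. Both counts decrease as $p$ grows. The count in [2] is of order $Kr_{\max}n_1$ for every $p$.

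To recover all sources, repeat the following *peeling rule* until no columns remain. Among the subspaces that are stable for the remaining columns, consider those of least dimension, and choose one that fits the most remaining columns. Output it together with these columns and their completions, and delete the columns. The rule uses no knowledge of $K$, the $r_k$ or the $c_k$.

**Corollary 3.7.** *Suppose that $1-p=(1-p_0)(1-q)$, that $\Lambda(p_0)\le\epsilon$, and that $qc_k\ge(\sqrt{r_k}+2\sqrt L)^2$ for all $k$. With probability at least $1-2\epsilon$, the peeling rule returns every source, every label and every missing entry correctly.*

**Proof.** Except with probability $\epsilon$, every $\alpha_j$ resolves its source. For each dimension $r$ that occurs, apply the proof of Theorem 3.6 to the sources of dimension at least $r$, keeping $n_2$ as an upper bound on the number of columns. All columns are good in each of these submodels. Thus (a) and (11) hold in all of them, outside events of total probability at most $K\epsilon/n_2\le\epsilon$.

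Suppose that the rule has so far deleted whole sources. Let $r$ be the least remaining dimension, and let $c'$ be the largest size of a remaining source of that dimension. The remaining $r$-dimensional sources are still stable and fit exactly their own columns.

Let $T$ be stable for the remaining columns. By Lemma 3.1(i) applied to those columns, and by (3), we have $\dim T\ge r$. If $\dim T=r$ and $T$ fits at least $c'$ remaining columns, then $g(T)\ge c'\cdot c/c'=c$. By (11), $T$ is a source. So the rule outputs a remaining source and exactly its columns. Their completions are unique, hence correct. □

We finally show that these conditions are close to necessary for each individual arrangement. The function $\Lambda$ is continuous and nonincreasing, with $\Lambda(0)=n_2$ and $\Lambda(1)=0$. Choose $p_{\rm col}$ with $\Lambda(p_{\rm col})=1$, and put

$$c_{\min}=\min_kc_k,\qquad p_{\rm row}=\max_k\frac{r_k+\log n_1}{c_k},\qquad q_\epsilon=\max_k\frac{(\sqrt{r_k}+2\sqrt L)^2}{c_k}.$$

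**Theorem 3.8.** *Let $\eta>0$ and assume that $c_k\ge r_k$ for all $k$.*

*(a) If $p\ge(1+\eta)p_{\rm col}+q_\epsilon$ and $c_{\min}^{-\eta}\le\epsilon$, then the peeling rule succeeds with probability at least $1-2\epsilon$.*

*(b) If $p\le p_{\rm col}/(1+\eta)$, then, with probability at least $1-\exp(-c_{\min}^{\eta/(1+\eta)})$, some column has infinitely many completions in its own source or is fitted by another source of the same dimension.*

*(c) If $p\le\min\{1/2,\ p_{\rm row}/8\}$, then, with probability at least $1-e^{-\sqrt{n_1}}$, the columns of some $\mathcal I_k$ have infinitely many completions of rank at most $r_k$.*

**Proof.** If $(1+\eta)x\le1$, then $1-(1+\eta)x\le(1-x)^{1+\eta}$. Theorem 2.1 gives $\beta_k((1+\eta)x)\le\beta_k(x)^{1+\eta}$. Since $\beta_k(x)\le\Lambda(x)/c_{\min}$,

$$\Lambda((1+\eta)x)\le\Lambda(x)^{1+\eta}c_{\min}^{-\eta}.\tag{12}$$

For (a), take $p_0=(1+\eta)p_{\rm col}$. Then $\Lambda(p_0)\le\epsilon$ by (12), and $q\ge p-p_0\ge q_\epsilon$. Corollary 3.7 applies.

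For (b), we have $\Lambda((1+\eta)p)\ge1$, so (12) gives $\Lambda(p)\ge c_{\min}^{\eta/(1+\eta)}$. All columns are resolved with probability $\prod_k(1-\beta_k(p))^{c_k}\le e^{-\Lambda(p)}$. An unresolved column has one of the two stated properties.

For (c), let $k$ attain $p_{\rm row}$. Call a row *deficient* if it is sampled in fewer than $r_k$ columns of $\mathcal I_k$. If $r_k\ge\log n_1$, then $pc_k\le r_k/4$, and a row is deficient with probability at least $3/4$. Otherwise $pc_k\le(\log n_1)/4$, and a row is deficient with probability at least $(1-p)^{c_k}\ge e^{-2pc_k}\ge n_1^{-1/2}$. In both cases, a deficient row $i$ exists with probability at least $1-e^{-\sqrt{n_1}}$.

Choose $\mathbf a\ne0$ orthogonal to the $\mathbf x_j$ with $j\in\mathcal I_k$ and $i\in\omega_j$. For $\tau\in\mathbb R$, the columns $(\mathbf V_k+\tau\mathbf e_i\mathbf a^{\top})\mathbf x_j$ agree with all samples. Different values of $\tau$ give different completions, because the $\mathbf x_j$, $j\in\mathcal I_k$, span $\mathbb R^{r_k}$. □

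**Remark 3.3.** The obstruction in (b) persists when the sources are known, and the one in (c) persists when the labels are known. Fix $\epsilon$ and let $n_1,c_{\min}\to\infty$. If $\log n_2=\mathcal O(\log n_1)$, then $q_\epsilon=\mathcal O(p_{\rm row})$. The threshold for exact recovery is then of order $\min\{1,\ p_{\rm col}+p_{\rm row}\}$ for every arrangement. If $q_\epsilon=o(p_{\rm col})$, then, with no restriction on $n_2$, the threshold is $(1+o(1))p_{\rm col}$, which is that of the oracle.

**Remark 3.4.** Two examples show the range of $p_{\rm col}$.

First, let the sources be independent and generic, or let them be the image of any fixed arrangement under one generic invertible matrix. Any $r_k+1$ rows then resolve $\mathcal S_k$. By (2), it suffices to take

$$p_0n_1\ge\big(\sqrt{r_{\max}}+\sqrt{\log(n_2/\epsilon)}\big)^2.\tag{13}$$

For equal dimensions $r\gg L$ and equal sizes $c$, Corollary 3.7 uses $(1+o(1))\,r(n_1+c-r)$ samples per cluster. This is asymptotically the number of parameters of the cluster.

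Second, let two Gaussian bases of fixed rank $r$ share all but $\delta$ rows, with $\log n_1\ll\delta\ll n_1$ and $c_1=c_2=n_1$. Then

$$(1-p)^\delta\le\beta_k(p)\le(1-p)^\delta+\Pr(\mathrm{Bin}(n_1-\delta,p)<r).$$

The threshold is $(1+o(1))(\log n_1)/\delta$. It exceeds the rate given by (1) by an unbounded factor.

## 4. Numerical experiments

We evaluate the bounds in the setting of [2], with $n_1=1000$ and $K=3$ generic sources of dimension $r$ and equal size. No simulation is involved. The target success probability is $0.99$, which corresponds to $\epsilon=0.01$ in (1) and $\epsilon=0.005$ in our results. The rate $p$ is (1) divided by $n_1$, rounded up to two decimals. Table 1 lists sufficient numbers of columns per source, together with a value of $p_0$ satisfying (13).

**Table 1.** Columns per source.

| $r$ | $p$ | Count in [2] | Theorem 3.6(c), no test | Corollary 3.7 |
|---|---|---|---|---|
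| 10 | 0.18 | 32,703 | 19,800 ($p_0=0.052$) | 1,200 ($p_0=0.047$) |
| 50 | 0.20 | 145,503 | 95,000 ($p_0=0.128$) | 3,100 ($p_0=0.119$) |
| 100 | 0.21 | 273,003 | 180,000 ($p_0=0.205$) | 30,000 ($p_0=0.199$) |

The last column guarantees recovery of all three sources, whereas the probability in Theorem 3.4 of [2] concerns one.

## 5. Conclusions

For generic columns and independently sampled entries, any union of subspaces can be recovered at the oracle's sampling rate plus $\mathcal O(r_k+L)$ samples per row of each cluster. No genericity, incoherence or independence of the subspaces is required, and the lower bounds apply to each arrangement separately.

The results concern noiseless identifiability. A candidate can be tested for stability with polynomially many arithmetic operations, but we do not give an efficient search for it. We also leave open whether the column count without the test can be reduced to the order of (9).

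## References

[1] N. Alon, I. Balla, L. Gishboliner, A. Mond, F. Mousset, The minrank of random graphs over arbitrary fields, Israel J. Math. 235 (2020) 63–77.

[2] M. Ashraphijuo, X. Wang, Clustering a union of low-rank subspaces of different dimensions with missing data, Pattern Recognit. Lett. 120 (2019) 31–35.

[3] M. Ashraphijuo, X. Wang, Union of low-rank tensor spaces: clustering and completion, J. Mach. Learn. Res. 21 (2020) 1–36.

[4] B. Eriksson, L. Balzano, R. Nowak, High-rank matrix completion and subspace clustering with missing data, arXiv:1112.5629, 2011.

[5] S. Floyd, M. Warmuth, Sample compression, learnability, and the Vapnik–Chervonenkis dimension, Mach. Learn. 21 (1995) 269–304.

[6] A. Golovnev, O. Regev, O. Weinstein, The minrank of random graphs, IEEE Trans. Inf. Theory 64 (2018) 6990–6995.

[7] G. Grimmett, Percolation, second ed., Springer, 1999.

[8] T.E. Harris, A lower bound for the critical probability in a certain percolation process, Proc. Cambridge Philos. Soc. 56 (1960) 13–20.

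[9] H. Li, J. Johnson, D. Pimentel-Alarcón, High rank matrix completion via Grassmannian proxy fusion, arXiv:2602.02565, 2026.

[10] G. Ongie, D. Pimentel-Alarcón, L. Balzano, R. Willett, R.D. Nowak, Tensor methods for nonlinear matrix completion, arXiv:1804.10266, 2018.

[11] D. Pimentel-Alarcón, R. Nowak, The information-theoretic requirements of subspace clustering with missing data, in: International Conference on Machine Learning, 2016, pp. 802–810.

[12] L. Rónyai, L. Babai, M.K. Ganapathy, On the number of zero-patterns of a sequence of polynomials, J. Amer. Math. Soc. 14 (2001) 717–735.

[13] A. Singer, M. Cucuringu, Uniqueness of low-rank matrix completion by rigidity theory, SIAM J. Matrix Anal. Appl. 31 (2010) 1621–1641.
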